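# A Short Proof of the Stephens–Baritompa Theorem on Localizing Global Optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stephens and Baritompa studied optimization algorithms which use only local information, on a compact domain without isolated points and a "sufficiently rich" class of continuous functions. They showed that for each such algorithm, deterministic or stochastic, there are functions on which it localizes the global optimizers with arbitrarily small probability. Their proof builds a chain of functions and tracks conditional probabilities along it. We prove the same theorem, under the same hypotheses, by modifying one function once. Their other three theorems also follow in a few lines each.

**Key Words.** Global optimization, local information, sequential sampling, stochastic algorithms, localization

## 1 Introduction

Many global optimization methods are given no Lipschitz constant or comparable bound, and learn about the objective only at the points they sample. Such a method can be deceived by lowering the objective in a region it has not visited. Solis and Wets [2], crediting Dixon, used this observation against stopping rules. Törn and Žilinskas [3] give a proof that a deterministic method using function values must sample densely if it is to converge on every continuous function.

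Stephens and Baritompa [1] extended these limitations to stochastic algorithms and to arbitrary local information. Their setting, recalled in Section 2, is a compact domain without isolated points and a sufficiently rich class of continuous functions. They distinguish *seeing* the optimum, where the samples come arbitrarily close to an optimizer, from *localizing* it, where the samples accumulate only at optimizers. They characterize when seeing can be guaranteed. Their main theorem, Theorem 3.4 of [1], says that no algorithm localizes with a probability bounded away from zero over the class.

A result on seeing, for Lipschitz functions and algorithms using function values, was later given by Malherbe and Vayatis [4, Proposition 3]. Serré, Kalogeratos and Vayatis [5] formalized it in Lean. That result does not address localization, and the only earlier proof of the localization theorem known to us is the one in [1].

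That proof is by contradiction. Given $1/n<\epsilon$, it constructs $n+2$ functions and $n+2$ separated neighborhoods. At each step it applies an auxiliary lemma under a new conditional probability, and it propagates a lower bound $i(n-1)/n^2$ until a probability exceeds one.

In this paper we remove that construction. We fix one point $z$ and choose a function and a punctured ball around $z$ for which the probability of never sampling the ball is nearly as large as possible. We then hide the optimum in the ball. The runs which avoided the ball still avoid it, and fail. The runs which succeed avoid some smaller punctured ball. By near-maximality, the successful runs have small probability.

Several ingredients are not ours. Hiding the optimum is the classical device above, and our Lemma 3.1 is implicit in the proofs in [1]. Punctured balls appear in Lemma 3.1 of [1], and the inductive step there also adds the probabilities of two disjoint events. Choosing a nearly extremal object is the familiar exhaustion argument of measure theory. Our contribution is the quantity to be maximized, which makes the chain of functions, the separated neighborhoods and the conditioning unnecessary. The proofs below use no result from [1].

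## 2 Definitions and Notation

We work in the setting of [1]. The domain $D\subseteq\mathbb R^n$ is non-empty, compact and has no isolated points. Open sets and closures are taken relative to $D$. For a continuous $f:D\to\mathbb R$, the set of global minimizers is $X_f^*$.

**Definition 2.1** *A non-empty class $\mathcal F$ of continuous functions on $D$ is* sufficiently rich *if, given $f\in\mathcal F$, an open set $N$, a point $u\in N$ and $y\in\mathbb R$, some $g\in\mathcal F$ has $g(u)=y$ and equals $f$ outside $N$.*

The continuous, the Lipschitz and the smooth functions are examples.

**Definition 2.2** *A map $LI(f,X)$, defined for $f\in\mathcal F$ and finite sequences $X$ in $D$, is* local information *if $LI(f,X)=LI(g,X)$ whenever $f$ and $g$ agree on an open set containing the points of $X$.*

**Definition 2.3** *A* stochastic sequential sampling algorithm *on $\mathcal F$ draws a random element $\omega$ whose law $P$ does not depend on the objective $f$. It starts at a point $x_0(\omega)\in D$, also not depending on $f$, and continues by*
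$$x_{k+1}=\varphi_k\big(LI(f,(x_0,\dots,x_k)),\,\omega\big)\in D,$$
*where $LI$ is local information and the rules $\varphi_k$ are fixed. For each $f$, every $x_k$ is required to be a random variable. The algorithm is* deterministic *if $\omega$ takes only one value.*

The model of [1] is obtained by taking $\omega=(\omega_1,\omega_2,\dots)$ and letting $\varphi_k$ read only $\omega_{k+1}$. The requirements on $x_0$ and on measurability are implicit there.

Write $X_f=(x_0,x_1,\dots)$ for the run on $f$, $\bar X_f$ for the closure of the set of its points, and $X_f'$ for its set of subsequential limits. Then $\emptyset\ne X_f'\subseteq\bar X_f$, since $D$ is compact. A run *avoids* a set if none of its points lies in the set.

**Definition 2.4** *The algorithm* sees *the global optimum of $f$ if $\bar X_f\cap X_f^*\neq\emptyset$. It* localizes *the global optimizers of $f$ if $X_f'\subseteq X_f^*$.*

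These conditions say that $\inf_k\operatorname{dist}(x_k,X_f^*)=0$ and that $\operatorname{dist}(x_k,X_f^*)\to0$, respectively, so both are events. Localizing implies seeing. We have taken the weaker of the two notions of localization in [1], so our negative results also apply to the stronger one, $X_f'=X_f^*$.

## 3 Main Results

Throughout this section $\mathcal F$ is sufficiently rich. We begin with the standard way of hiding an optimum.

**Lemma 3.1** *Let $f\in\mathcal F$ and let $U\subseteq D$ be non-empty and open. There is $g\in\mathcal F$, equal to $f$ outside $U$ and with $X_g^*\subseteq U$, such that the following holds for every $\omega$. If $X_f(\omega)$ avoids $U$, then $X_g(\omega)=X_f(\omega)$, and this run does not see the global optimum of $g$.*

**Proof:** Choose a point $u$ and an open set $N$ with $u\in N\subseteq\bar N\subseteq U$. Take $g\in\mathcal F$ equal to $f$ outside $N$ with $g(u)<\min f$. Then $X_g^*\subseteq N\subseteq U$.

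Suppose $X_f(\omega)$ avoids $U$. Its points lie in the open set $D\setminus\bar N$, where $f=g$. The two runs start at the same point. If they agree up to $x_k$, they receive the same local information and so agree at $x_{k+1}$. Hence they coincide. Their closure lies in the closed set $D\setminus U$, which is disjoint from $X_g^*$. □

For $z\in D$ and $m=1,2,\dots$, consider the punctured balls
$$B_m=\{x\in D:\ 0<\|x-z\|<1/m\}.$$
They are open and decreasing, and they are non-empty because $z$ is not isolated. For every run,
$$z\notin X_f'\quad\Longrightarrow\quad X_f\text{ avoids }B_m\text{ for some }m. \tag{1}$$
Indeed, some neighborhood of $z$ contains only finitely many terms of the run, and a small enough $B_m$ excludes these too.

### 3.1 Deterministic Case

These two theorems are special cases of those in Section 3.2. We prove them separately because they show the idea without probability. All four theorems are numbered as in [1].

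**Theorem 3.1** *A deterministic sequential sampling algorithm on $\mathcal F$ sees the global optimum of every $g\in\mathcal F$ if and only if $\bar X_f=D$ for every $f\in\mathcal F$.*

**Proof:** A dense run sees the optimum. If $\bar X_f\ne D$ for some $f$, Lemma 3.1 with $U=D\setminus\bar X_f$ gives a function whose optimum is not seen. □

**Theorem 3.2** *Every deterministic sequential sampling algorithm on $\mathcal F$ fails to localize the global optimizers of some $g\in\mathcal F$.*

**Proof:** Fix $z\in D$. If some run $X_f$ avoids some $B_m$, Lemma 3.1 with $U=B_m$ gives a function whose optimum is not even seen. Otherwise (1) gives $z\in X_g'$ for every $g\in\mathcal F$, while Lemma 3.1 with $U=B_1$ gives a $g$ with $z\notin X_g^*$. □

### 3.2 Stochastic Case

For a given $z\in D$, define the events
$$A_m(f)=\{X_f\text{ avoids }B_m\},\qquad A(f)=\bigcup_{m\ge1}A_m(f).$$
The events $A_m(f)$ increase with $m$, so
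$$P(A(f))=\sup_m P(A_m(f)). \tag{2}$$

**Theorem 3.3** *Let $p\in[0,1]$. A stochastic sequential sampling algorithm on $\mathcal F$ satisfies*
$$P(\text{it sees the global optimum of }g)\ge p\quad\text{for all }g\in\mathcal F$$
*if and only if*
$$P(z\in\bar X_f)\ge p\quad\text{for all }z\in D\text{ and }f\in\mathcal F.$$

**Proof:** The second condition gives the first on taking $f=g$ and $z\in X_g^*$. Conversely, suppose $P(z\in\bar X_f)<p$. By (1) and (2), $P(A_m(f))>1-p$ for some $m$. Lemma 3.1 with $U=B_m$ gives a $g$ whose optimum is not seen on $A_m(f)$, and so is seen with probability less than $p$. □

We now prove the main theorem, using only Lemma 3.1, (1) and (2).

**Theorem 3.4** *For every stochastic sequential sampling algorithm on $\mathcal F$ and every $\epsilon>0$, there is $g\in\mathcal F$ such that*
$$P(\text{the algorithm localizes the global optimizers of }g)<\epsilon.$$

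**Proof:** Fix $z\in D$ and put
$$s=\sup_{f\in\mathcal F}P(A(f)).$$
By (2) there are $f\in\mathcal F$ and $m$ with $P(A_m(f))>s-\epsilon$. Let $g$ be given by Lemma 3.1 for this $f$ and $U=B_m$, and let $L$ be the event $X_g'\subseteq X_g^*$.

On $A_m(f)$, the run $X_g$ equals $X_f$ and does not see the optimum of $g$. So $A(g)$ occurs and $L$ does not.

On $L$, we have $X_g'\subseteq X_g^*\subseteq B_m$, and hence $z\notin X_g'$. So $A(g)$ occurs, by (1).

Thus $A_m(f)$ and $L$ are disjoint subsets of $A(g)$, and
$$P(L)\le P(A(g))-P(A_m(f))<s-(s-\epsilon)=\epsilon. \qquad\square$$

## 4 Examples

Two examples show the limits of Theorem 3.4. Neither is needed for its proof.

First, the probability cannot always be made zero, as is remarked in [1]. Let $\mathcal F$ be the Lipschitz functions on $[0,1]$. Draw a positive integer $K$, giving every value positive probability, and run the usual branch and bound method with $K$ as a guess at the Lipschitz constant. Stage $0$ has the single interval $[0,1]$. At stage $j$, sample the midpoints of the current intervals, which have length $2^{-j}$, and let $v_j$ be the least of these values. Keep the intervals whose midpoint value is at most $v_j+K2^{-j}$, and bisect them.

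Suppose $K$ is a Lipschitz constant for $f$. An interval containing a global minimizer is then never discarded, so $v_j\le\min f+K2^{-j-1}$. Every point sampled at stage $j+1$ therefore has value at most $\min f+2K2^{-j}$, and $X_f'\subseteq X_f^*$. This algorithm localizes with positive probability on every $f\in\mathcal F$.

Second, the theorem concerns whole runs, and it does not exclude convergence in probability. Fix a dense sequence in $D$. At step $k\ge1$, independently with probability $1/k$, sample the next unused term of this sequence. Otherwise repeat a best point found so far. By the second Borel–Cantelli lemma, almost surely every term is used. So for each continuous $f$, the distance from the best point to $X_f^*$ tends to zero almost surely, and $\operatorname{dist}(x_k,X_f^*)\to0$ in probability.

## 5 Extensions

The same argument confines the modification to any prescribed open set. It also applies to approximate optimizers, which are discussed in [1, Section 5]. For $\eta\ge0$, write $X_g^\eta=\{x\in D: g(x)\le\min g+\eta\}$.

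**Theorem 5.1** *Take a stochastic sequential sampling algorithm on a sufficiently rich class $\mathcal F$. Let $f_0\in\mathcal F$, let $W\subseteq D$ be open, and let $z\in W$, $\eta\ge0$ and $\epsilon>0$. There is $g\in\mathcal F$, equal to $f_0$ outside $W$ and with $X_g^\eta\subseteq W\setminus\{z\}$, such that*
$$P\big(\bar X_g\cap X_g^\eta\ne\emptyset\ \text{ and }\ z\notin X_g'\big)<\epsilon.$$
*In particular, $P(X_g'\subseteq X_g^\eta)<\epsilon$.*

**Proof:** Let $\mathcal F_0$ consist of the members of $\mathcal F$ equal to $f_0$ outside $W$, and put $s=\sup_{f\in\mathcal F_0}P(A(f))$. Choose $f\in\mathcal F_0$ and $m$ with $P(A_m(f))>s-\epsilon$, increasing $m$ if necessary so that $B_m\subseteq W$. Construct $g$ as in Lemma 3.1 with $U=B_m$, but with $g(u)<\min f-\eta$. Then $g\in\mathcal F_0$ and $X_g^\eta\subseteq B_m$.

Let $E$ be the event in the displayed formula. By (1), $E\subseteq A(g)$. On $A_m(f)$ we have $X_g=X_f$ and $\bar X_g\subseteq D\setminus B_m$, so $A(g)$ occurs and $E$ does not. Hence $P(E)\le s-P(A_m(f))<\epsilon$. Finally, $X_g'\subseteq X_g^\eta$ implies $E$, because $X_g'$ is non-empty and $z\notin X_g^\eta$. □

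## 6 Summary and Conclusions

We have reproved the four theorems of [1] in their original setting: local information, a compact domain without isolated points, and a sufficiently rich class of continuous functions. The localization theorem needs one supremum and one modification of the objective. The only facts from probability in its proof are additivity and continuity along increasing events.

The reason for the theorem can be read from the proof. A run which localizes optimizers different from $z$ leaves a punctured ball around $z$ unsampled. If the chance of leaving such a ball is already nearly maximal, hiding the optimum in the ball cannot raise that chance by much, and every success on the new function would add to it.
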